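# Spurious Gene-environment Interaction in Composite Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite expectile regression fits several expectile levels with one slope vector, and it has been proposed for gene-environment (G-E) interaction analysis under heteroscedasticity. We ask whether it can report an interaction that is present at no level. It can, even when the gene and the exposure are independent. In the additive location-scale model, we determine all combinations of error law, levels and weights for which this never happens. With equally spaced levels and equal weights, the error must be symmetric. For a binary gene and a binary exposure, we find the exact supremum of the spurious interaction in units of the mean absolute residual. It is $\log L+O(1)$ for $L$ levels. We also show that penalized selection becomes inconsistent, that composite quantile regression has the same defect, and that sharing only the interaction coefficients removes it.

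## 1 Introduction

Genes and exposures can change the spread of a trait as well as its mean, and many traits are skewed. The expectile regression (ER) of Newey and Powell (1987) describes such data through a family of regression functions. If genetic (G) and environmental (E) factors act additively on both location and scale, then every conditional expectile is additive, and so is every conditional quantile. There is then no G-E interaction at any level.

Following the composite quantile regression (CQR) of Zou and Yuan (2008), Lin, Huang and Ma (2022) proposed composite expectile regression (CER) for G-E analysis. Each level has its own intercept, all slopes are shared, and interactions are selected through the decomposition used by Wu, Zhang and Ma (2020). Their motivation is heteroscedasticity. Their theory assumes identically distributed errors, and their heteroscedastic simulation has an additive scale and normal errors. Under heteroscedasticity the true slopes differ across levels, so it is not clear what the shared interaction coefficient estimates.

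Carroll and Welsh (1988) explain that asymmetry alone does not bias the slopes of ordinary M-estimators. Together with heteroscedasticity it does cause bias. Kai, Li and Zou (2010) assume symmetry when estimating the mean by local CQR, Sun, Gai and Lin (2013) reweight the levels to avoid that assumption, and Fan, Li and Wang (2017) bound the bias of Huber regression. These results do not decide our question, because a bias proportional to an additive scale changes only the main effects. Known sources of spurious interactions include dependent covariates with nonlinear main effects (Matuschek and Kliegl, 2015) and a model unsuited to the scale of the outcome (Domingue et al., 2022). For least squares, G-E independence gives protection against misspecified main effects (Sun et al., 2018).

In this paper, the regression at every level is correctly specified, and the interaction is created by combining the levels. We give a necessary and sufficient condition for its absence, a sharp bound on its size in binary designs, and its leading term under weak heteroscedasticity. That symmetry is sufficient is the familiar part. To our knowledge, the converse, the asymmetric exceptions for other grids of levels, and the sharp bound are new.

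Section 2 defines the methods. Section 3 states and proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2 Methods

### 2.1 Expectile regression

Let $Z=(Z_1,\dots,Z_q)$ and $X=(X_1,\dots,X_p)$ be the E and G measurements. Let $M$ be the row vector of products $Z_kX_j$, and put $D=(Z,X,M)$. We consider the model
$$Y=b^0+Z\alpha^0+X\beta^0+M\eta^0+\sigma\epsilon=b^0+D\theta^0+\sigma\epsilon,\qquad \sigma=\sigma_0+Za^E+Xa^G. \tag{1}$$

Write $x_\pm=\max(\pm x,0)$ and
$$\mathcal L_\tau(x)=\tau x_+^2+(1-\tau)x_-^2,\qquad \psi_\tau(x)=\tau x_+-(1-\tau)x_-.$$
The expectile $e_\tau(U)$ is the unique root $y$ of $E\psi_\tau(U-y)=0$. It is continuous under $L^1$ convergence of $U$, and strictly increasing in $\tau$ if $U$ is nondegenerate. We will use the identities
$$\begin{aligned}E\psi_\tau(U-x)&=(1-\tau)(EU-x)+(2\tau-1)E(U-x)_+,\\ E\psi_\tau(U+x)&=\tau(EU+x)+(2\tau-1)E(-U-x)_+.\end{aligned}\tag{2}$$

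When $\epsilon$ is independent of $(X,Z)$, the conditional $\tau$-expectile of $Y$ is $b^0+D\theta^0+\sigma e_\tau(\epsilon)$. Its main effects depend on $\tau$, but its interaction coefficient is always $\eta^0$.

### 2.2 Composite expectile regression

For levels $\tau_l$ and weights $w_l$, the population CER fit $(b^*,\theta^*)$ minimizes
$$Q(b,\theta)=\sum_{l=1}^Lw_l\,E\mathcal L_{\tau_l}(Y-b_l-D\theta).\tag{3}$$
CQR uses $\tau x_++(1-\tau)x_-$ in place of $\mathcal L_\tau(x)$. The choice of Lin, Huang and Ma is $\tau_l=l/(L+1)$ and $w_l=1/L$, which we call the *standard grid*. The *spurious interaction* is
$$\Delta=\eta^*-\eta^0.$$
By equivariance, $\Delta$ does not depend on $(b^0,\theta^0)$. We set these parameters to zero when computing it.

Put $\Psi_b(x)=\sum_lw_l\psi_{\tau_l}(x-b_l)$. By convexity, the minimizer of (3) is characterized by the normal equations
$$b_l=e_{\tau_l}(Y-D\theta)\quad(1\le l\le L),\qquad E\{D^T\Psi_b(Y-D\theta)\}=0.\tag{4}$$

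A *design* is a law of $(X,Z)$ together with a scale $\sigma$. It is *binary* if $p=q=1$, $X,Z\in\{0,1\}$ and all four cells have positive probability. It is *independent* if $X$ and $Z$ are independent. In a binary design $(1,D)$ spans all functions of $(X,Z)$, so (4) gives the cell equations
$$E\{\Psi_b(Y-D\theta)\mid X,Z\}=0.\tag{5}$$

## 3 Statistical analysis

We assume the following conditions throughout.

1. $\epsilon$ is independent of $(X,Z)$, with $E\epsilon=0$ and $0<E\epsilon^2<\infty$.
2. The scale $\sigma$ in (1) is positive almost surely.
3. $E\|D\|^2<\infty$ and $\mathrm{Cov}(D)$ is nonsingular.
4. $L\ge2$, $0<\tau_1<\dots<\tau_L<1$, and the weights are positive with sum 1.

Condition 1 allows discrete errors. Condition 2 makes every conditional expectile linear in $D$. Conditions 3 and 4 make $Q$ strongly convex, because $\mathcal L_\tau(x)-\min(\tau,1-\tau)x^2$ is convex. In particular, its minimizer is unique.

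For $x\ge0$ let $\pi_\pm(x)=E(\pm\epsilon-x)_+$, and write $\pi_0=\pi_+(0)=\pi_-(0)>0$. For $\tau_l\ne1/2$ put
$$v_l=w_l|2\tau_l-1|,\qquad \omega_l=\frac{|2\tau_l-1|}{\min(\tau_l,1-\tau_l)}.$$
By (2), if $EU=0$ then $x=|e_{\tau_l}(U)|$ solves
$$x=\omega_lE(\pm U-x)_+,\tag{6}$$
where the sign is that of $\tau_l-1/2$. Let $\nu_+$ be the measure with mass $v_l$ at $\omega_l$ for each $\tau_l>1/2$. Define $\nu_-$ in the same way from the levels below $1/2$.

We first record a deconvolution lemma.

**Lemma 1.** *Let $V_\pm,U_\pm,W_\pm$ be independent positive random variables, with $U_\pm,W_\pm$ finitely supported. Suppose $V_+/U_+\overset d=V_-/U_-$.*

*(a) If also $V_+/W_+\overset d=V_-/W_-$, then $U_+W_-\overset d=U_-W_+$.*

*(b) If $U_+\overset d=U_-$, then $V_+\overset d=V_-$.*

Proof: Take characteristic functions of logarithms. Those of $\log V_\pm$ are continuous and nonzero near the origin, and the others are entire. In (a), cross-multiply the two identities and cancel the factors of $V_\pm$ near the origin. The resulting identity extends by analyticity. In (b), cancel the common factor outside its isolated zeros and use continuity. $\square$

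**Theorem 1.** *For a given error law, levels and weights, the following are equivalent.*

*(i) $\Delta=0$ in every independent binary design.*

*(ii) There is $c>0$ such that $\pi_-(cx)=\pi_+(x)$ for all $x\ge0$, and $\nu_-$ is the image of $\nu_+$ under $\omega\mapsto c\omega$.*

*(iii) $\theta^*=\theta^0$ in every design.*

Proof: Clearly (iii) implies (i). Assume (ii). The levels other than $1/2$ form pairs $\tau_l>1/2>\tau_{l'}$ with $v_{l'}=v_l$ and $\omega_{l'}=c\omega_l$. By (2), for all $s,x>0$,
$$w_lE\psi_{\tau_l}(s\epsilon-x)=v_l\{s\pi_+(x/s)-x/\omega_l\}=-w_{l'}E\psi_{\tau_{l'}}(s\epsilon+cx).$$
Take $b_l=e_{\tau_l}(\sigma\epsilon)$ and $b_{l'}=-cb_l$, with intercept $0$ at level $1/2$ if it is present. Averaging the display over $s=\sigma$ gives the intercept equation for $l'$. The display also gives $E\{\Psi_b(\sigma\epsilon)\mid X,Z\}=0$. Thus (4) holds at $\theta=0$, which proves (iii).

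We now assume (i) and prove (ii) in three steps.

*Step 1: the fitted value is affine in the scale.* Let $m_b(s)$ be the unique root $m$ of $E\Psi_b(s\epsilon-m)=0$. It is continuous in $(b,s)$, and $m_{tb}(ts)=tm_b(s)$ for $t>0$. By (5), in each cell $D\theta^*=m_{b^*}(\sigma)$.

Fix $s_0,\delta\in(0,1)$. Let $P(Z=1)=\delta$, $S=s_0+(1-s_0)Z$ and $\sigma=S+aX$, where $a>-s_0$. The risk conditional on $X=0$ is strongly convex in $(b,\alpha)$ and does not involve $a$. Let $(b^\circ,\alpha^\circ)$ be its minimizer.

Let $P(X=1)\to0$. Comparison with the fixed point $(b^\circ,\alpha^\circ,0,0)$ shows that this conditional risk at $(b^*,\alpha^*)$ tends to its minimum. Hence $(b^*,\alpha^*)\to(b^\circ,\alpha^\circ)$. Since $\Delta=0$, the function $m=m_{b^\circ}$ satisfies
$$m(1+a)-m(s_0+a)=m(1)-m(s_0)\qquad(a>-s_0).$$
Therefore $m(s)=\mu s+\phi(s)$ on $(0,\infty)$, where $\phi$ is continuous with period $1-s_0$. Homogeneity gives
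$$\mu=\lim_{s\to\infty}m_{b^\circ/s}(1)=m_0(1).$$
So $\xi=\epsilon-\mu$ satisfies $E\Psi_0(s\xi)=0$ for every $s>0$.

Let $y$ be any value of $\phi$. By periodicity, there is a sequence $s\to\infty$ along which
$$E\{\Psi_{b^\circ}(s\xi-y)-\Psi_0(s\xi)\}=0.$$
The integrand is bounded uniformly in $s$. Dominated convergence gives
$$P(\xi=0)\Psi_{b^\circ}(-y)-\sum_lw_l\{\tau_lP(\xi>0)+(1-\tau_l)P(\xi<0)\}(y+b_l^\circ)=0.$$
The left side is strictly decreasing in $y$, so $\phi$ is constant.

The residual of the limiting fit on $\{X=0\}$ is $S\xi-\phi$. Hence $b_l^\circ+\phi=x_l$, where $x_l=e_{\tau_l}(S\xi)$. Dividing the equation for $m(s)$ by $s$ and putting $t=1/s$, we obtain
$$\sum_lw_lE\psi_{\tau_l}(\xi-tx_l)=0\qquad(t>0).\tag{7}$$

*Step 2: the center is the mean.* A term with $x_l=0$ vanishes, since $ES\cdot E\psi_{\tau_l}(\xi)=E\psi_{\tau_l}(S\xi)=0$. Some $x_l$ is nonzero, since $L\ge2$ and $S\xi$ is nondegenerate. By (2), equation (7) reads
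$$\begin{aligned}0={}&\sum_{x_l>0}w_l(1-\tau_l)(E\xi-tx_l)+\sum_{x_l<0}w_l\tau_l(E\xi-tx_l)\\&+\sum_{x_l\ne0}w_l(2\tau_l-1)E\{\mathrm{sgn}(x_l)\xi-t|x_l|\}_+.\end{aligned}$$
The first line is affine in $t$, and the second tends to zero as $t\to\infty$. Both therefore vanish identically. It follows that $E\xi=0$, so $\xi=\epsilon$ and $x_l$ has the sign of $\tau_l-1/2$. We are left with
$$\sum_{\tau_l>1/2}v_l\pi_+(tx_l)=\sum_{\tau_l<1/2}v_l\pi_-(t|x_l|)\qquad(t>0).\tag{8}$$
Letting $t\to0$ shows that $\nu_+$ and $\nu_-$ have the same positive total mass.

*Step 3: deconvolution.* Let $g_\pm(\omega)$ be the unique positive root of $x=\omega\pi_\pm(x)$. It is strictly increasing in $\omega$. The ratio $g_\pm(\omega)/\omega=\pi_\pm(g_\pm(\omega))$ tends to $\pi_0$ as $\omega\to0$. It is strictly decreasing, because $\pi_\pm$ decreases strictly where it is positive.

Take independent variables $\Omega_\pm$ with laws proportional to $\nu_\pm$, and $V_\pm$ with $P(V_\pm>x)=\pi_\pm(x)/\pi_0$. As $s_0\to0$, (6) gives $|x_l|\to g_\pm(\delta\omega_l)$. Then (8) becomes an equality of survival functions:
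$$V_+/g_+(\delta\Omega_+)\overset d=V_-/g_-(\delta\Omega_-)\qquad(0<\delta<1).$$
Multiplying by $\delta\pi_0$ and letting $\delta\to0$ gives $V_+/\Omega_+\overset d=V_-/\Omega_-$. By Lemma 1(a),
$$\Omega_+\,g_-(\delta\Omega_-)\overset d=\Omega_-\,g_+(\delta\Omega_+).\tag{9}$$

Let $\bar\omega_\pm$ be the largest atoms of $\Omega_\pm$, and put $c=\bar\omega_-/\bar\omega_+$. Comparing the largest atoms in (9) for each $\delta$ gives $g_-(c\omega)=cg_+(\omega)$ on $(0,\bar\omega_+)$. Put $\Omega'=\Omega_-/c$ and $g(x)=g_+(x/2)$. At $\delta=1/2$, (9) now says
$$\Omega_+\,g(\Omega')\overset d=\Omega'g(\Omega_+).$$

Choose $\zeta>0$ so that the signed measure $\chi=\mathrm{law}(\Omega_+)-\zeta\,\mathrm{law}(\Omega')$ has no mass at $\bar\omega_+$. The images of $\chi\otimes\mathrm{law}(\Omega')$ under $(x,y)\mapsto xg(y)$ and $(x,y)\mapsto yg(x)$ coincide. For the first term of $\chi$ this is the last display, and for the second it follows by exchanging $x$ and $y$.

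Suppose $\chi\ne0$, and let $x^*<\bar\omega_+$ be its largest atom. Both maps are strictly increasing in each argument, so the largest atoms of the two images are $x^*g(\bar\omega_+)$ and $\bar\omega_+g(x^*)$. These differ because $g(x)/x$ is strictly decreasing. This contradiction shows that $\chi=0$, so $\Omega_-\overset d=c\Omega_+$. Lemma 1(b) then gives $V_-\overset d=cV_+$, and (ii) follows. $\square$

The condition on $\pi_\pm$ in (ii) describes two-piece laws. For some $V\ge0$, the error is distributed as $V$ with probability $c/(1+c)$ and as $-cV$ otherwise. For example, every such error with $c=2$ satisfies (ii) with levels $(1/4,2/3)$ and weights $(2/5,3/5)$. The standard grid admits no asymmetric exception.

**Corollary 1.** *On the standard grid, $\Delta=0$ in every independent binary design if and only if $\epsilon$ is symmetric. If $\epsilon$ is asymmetric and has a real analytic density on $\mathbb R$, then $\Delta\ne0$ in Lebesgue almost every independent binary design.*

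Proof: Here $\nu_+=\nu_-$, which forces $c=1$, and $\pi_+=\pi_-$ is equivalent to symmetry. The five parameters $(EX,EZ,\sigma_0,a^E,a^G)$ range over a convex open set. With an analytic density, the gradient of $Q$ is analytic in these parameters and in $(b,\theta)$. The Hessian is nonsingular, so $\Delta$ is analytic by the implicit function theorem. It is not identically zero, so its zero set is null. $\square$

Next, we determine how large $\Delta$ can be. Let $R=Y-D\theta^*-E(Y-D\theta^*)$ be the centered residual.

**Theorem 2.** *On the standard grid, every error law and every binary design satisfy*
$$|\Delta|\le C_L\,E|R|,\qquad C_L=\frac1L\sum_{\tau_l>1/2}\frac{(2\tau_l-1)^2}{1-\tau_l}.$$
*For each error law with $P(\epsilon=0)=0$, there are independent binary designs along which*
$$\Delta/E|R|\to C_L\{P(\epsilon>0)-P(\epsilon<0)\}.$$
*Consequently $C_L$ is the best possible constant.*

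Proof: Sums $\sum_+$ run over $\tau_l>1/2$, so that $C_L=\sum_+v_l\omega_l$. Put $B=C_LE|R|$. Let $b_l>0$ and $-b_l'<0$ be the expectiles of $R$ at $\tau_l$ and $1-\tau_l$. Define
$$h(x)=2\sum\nolimits_+v_l\max\{-b_l',\min(x,b_l)\},\qquad u=2\sum\nolimits_+v_l=\frac{\lfloor L^2/2\rfloor}{L(L+1)}<\frac12.$$
The function $h$ is nondecreasing and $u$-Lipschitz, with $h(0)=0$. By (6), its range is $[-H',H]$, where
$$H=B-2\sum\nolimits_+v_l\omega_lE\min(R_+,b_l),\qquad H'=B-2\sum\nolimits_+v_l\omega_lE\min(R_-,b_l').\tag{10}$$

Number the cells $0,1,2,3$ so that cells $0$ and $3$ are diagonally opposite and have the smallest and largest scale. The scales satisfy $s_0+s_3=s_1+s_2$. Using one copy of $\epsilon$, write the residual in cell $i$ as $R_i=s_i\epsilon+d_i$. The $d_i$ have mean zero under the cell probabilities, and
$$|\Delta|=|\Gamma|,\qquad \Gamma=d_0+d_3-d_1-d_2=R_0+R_3-R_1-R_2.$$
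Comparing slopes shows that twice the composite score, as a function of the centered residual, equals $x-h(x)$ plus a constant. Therefore (5) gives
$$d_i=Eh(R_i)-Eh(R),\qquad |d_i-d_j|\le H+H'\le2B.\tag{11}$$

*Step 1: $|h(x)-h(d_0)|\le B$ for all $x$.* Replacing $\epsilon$ by $-\epsilon$ if necessary, assume $d_0\ge0$. Then $H-h(d_0)\le B$, and it remains to prove $h(d_0)\le B-H'$. Put
$$K=E\{h(R)_-\}=2\sum\nolimits_+v_lE\min(R_-,b_l').$$
Jensen's inequality for $x\mapsto2x^2/(1-x)$, applied to the numbers $|2\tau_l-1|$, gives $2C_L\ge2u^2/(1-u)$. Both $\omega_l$ and $b_l'$ increase with $\tau_l$. So (10) and Chebyshev's sum inequality give
$$B-H'\ge\frac{2C_L}{u}K\ge\frac{2u}{1-u}K.\tag{12}$$

Let $P_+=P(\epsilon\ge0)$, and consider a cell with $d_i\le d_0$. On $\{\epsilon\ge0\}$ we have $h(R_0)-h(R_i)\le u(d_0-d_i)$. On $\{\epsilon<0\}$ we have $h(R_0)\le ud_0$. By (11),
$$(1-uP_+)(d_0-d_i)\le u(1-P_+)d_0+E\{h(R_i)_-\}.$$
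This also holds when $d_i>d_0$, since the left side is then negative. Averaging over the cells gives $(1-u)d_0\le K$. Hence $h(d_0)\le ud_0\le B-H'$ by (12).

*Step 2: the upper bound.* The conclusion of Step 1 holds for either sign of $d_0$, so we may now assume $\Gamma\ge0$. Let
$$T=h(R_0)+h(R_3)-h(R_1)-h(R_2).$$
By (11), $ET=\Gamma$. We show that $T\le\max(B,\Gamma/2)$ pointwise. Below, $(i,j)$ is either $(1,2)$ or $(2,1)$.

If $R_3\ge R_i$ and $R_0\ge R_j$ for one of these orderings, the Lipschitz bound gives $T\le\Gamma/2$. Otherwise there are four cases.

- Suppose $\epsilon\ge0$ and $R_3\le R_i$ for some $i$. Since $R_0-R_j\le d_0-d_j\le2B$, we get $T\le h(R_0)-h(R_j)\le B$.
- Suppose $\epsilon\ge0$ and $R_3>\max(R_1,R_2)$. Then $d_0\le R_0<\min(R_1,R_2)$, so $T\le h(R_3)-h(d_0)\le B$.
- Suppose $\epsilon<0$ and $R_0\le R_j$ for some $j$. Since $R_3-R_i\le d_3-d_i\le2B$, we get $T\le h(R_3)-h(R_i)\le B$.
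- Suppose $\epsilon<0$ and $R_0>\max(R_1,R_2)$. Then $R_3<\min(R_1,R_2)$ and $R_0\le d_0$, so $T\le h(d_0)-h(R_1)\le B$.

Thus $\Gamma\le\max(B,\Gamma/2)$, which implies $\Gamma\le B$.

*Step 3: sharpness.* Let $X$ and $Z$ be independent Bernoulli$(\delta)$ variables, let $\sigma=\delta+(X+Z)/(2\delta)$, and let $\delta\to0$. Here $\Delta=-\Gamma$, $E\sigma=1+\delta$, and cell $0$ has probability at least $1-2\delta$.

By (11), $|d_0|\le4\delta B$, and the mean of $|d_i|$ over the cells is at most $8\delta B$. Since $B=C_LE|R|$, it follows that $E|R|\to E|\epsilon|$. Hence all $d_i,b_l,b_l'$ stay bounded, and both $R_0$ and $R$ tend to zero in probability. By (10), $H$ and $H'$ tend to $C_LE|\epsilon|$.

We have $Eh(R_0)\to0$. In the other three cells $s_i\to\infty$, so
$$Eh(R_i)\to C_LE|\epsilon|\,\{P(\epsilon>0)-P(\epsilon<0)\}.$$
The stated limit follows from $\Delta=-ET$. Finally, $P(\epsilon>0)$ can be arbitrarily close to 1 under Condition 1. $\square$

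Expanding the square in
$$C_L=\frac{L+1}{L}\sum_{1\le j<(L+1)/2}\frac1j\Big(1-\frac{2j}{L+1}\Big)^2$$
gives $C_L=\log L+O(1)$. For the two grids suggested by Lin, Huang and Ma, $C_9=53/54$ and $C_{19}\approx1.56$. The spurious interaction can therefore exceed the mean absolute residual.

The extremal designs have rare cells with large variance. We next consider weak heteroscedasticity, where CER and CQR can be treated together. Let $F$ be the distribution function of $\epsilon$. Put $J_l(y)=E\psi_{\tau_l}(\epsilon-y)$ for CER and $J_l(y)=\tau_l-F(y)$ for CQR. Let $e_l$ be the root of $J_l$, and define
$$A_l=-J_l'(e_l),\quad \bar A=\sum_lw_lA_l,\quad \bar e=\frac{\sum_lw_lA_le_l}{\bar A},\quad \kappa=\frac{\sum_lw_lJ_l''(e_l)(e_l-\bar e)^2}{\bar A}.$$

**Theorem 3.** *Suppose each $J_l$ is twice continuously differentiable near $e_l$, with $A_l>0$. Let $X$ and $Z$ be bounded and independent of each other. Let $\sigma=1+t\ell$, where $\ell=(Z-EZ)a^E+(X-EX)a^G$. For CER and for CQR, as $t\to0$,*
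$$\Delta_{kj}=\kappa\,a_k^Ea_j^G\,t^2+o(t^2).$$

Proof: Center $D$, which changes only the intercepts, and put $N_l=b_l-e_l+D\theta-te_l\ell$. The conditional mean of the score at level $l$ is $\sigma^\iota J_l(e_l+N_l/\sigma)$, where $\iota=1$ for CER and $\iota=0$ for CQR.

At $t=0$ the normal equations are solved by $b_l=e_l$ and $\theta=0$, and the Hessian there is positive definite. The implicit function theorem gives a solution with $N_l=O(t)$ uniformly. By convexity it is the unique minimizer. At this solution the conditional score equals
$$-A_lN_l+(1-\iota)t\ell A_lN_l+\tfrac12J_l''(e_l)N_l^2+o(t^2).\tag{13}$$

The intercept equations give $b_l-e_l=O(t^2)$. Since $\ell$ is linear in $D$, the slope equations give $D\theta=t\bar e\ell+O(t^2)$. Hence $N_l=t(\bar e-e_l)\ell+O(t^2)$ and $\sum_lw_lA_lN_l=O(t^2)$. The second term of (13) thus contributes only $O(t^3)$ to the slope equations, which become
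$$E\{D^T(D\theta-t\bar e\ell)\}=\tfrac12\kappa t^2E(D^T\ell^2)+o(t^2).$$

Up to $o(t^2)$, $\Delta$ is therefore $\kappa t^2/2$ times the interaction coefficient in the least squares regression of $\ell^2$ on $(1,D)$. By independence, the products $(Z_k-EZ_k)(X_j-EX_j)$ are orthogonal to all functions of $X$ alone and of $Z$ alone. Only the cross term of $\ell^2$ contributes, and its coefficients are $2a_k^Ea_j^G$. $\square$

When $\kappa\ne0$ and $t$ is small, every gene that affects the scale appears to interact with every exposure that affects the scale. The leading term does not depend on allele frequencies or on correlation among genes.

We now turn to selection. Let $Q_n$ be the version of (3) based on $n$ independent observations. Lin, Huang and Ma write $\eta_{kj}=\beta_j\gamma_{kj}$ and minimize
$$\overline Q_n=\frac L2Q_n+\sum_j\rho(|\beta_j|;\lambda_1,r)+\sum_{j,k}\rho(|\gamma_{kj}|;\lambda_2,r),$$
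where $\rho(x;\lambda,r)=\int_0^x(\lambda-y/r)_+\,dy$ is the minimax concave penalty. Call a point *stationary* if no directional derivative along a coordinate axis is negative, and $\gamma_{kj}=0$ whenever $\beta_j=0$. For positive tuning parameters, every coordinatewise minimizer is stationary.

Let $\vartheta^a=(b^a,\alpha^a,\beta^a,0)$ minimize $Q$ subject to $\eta=0$. The difference $\beta^a-\beta^0$ does not depend on $\beta^0$, so requiring $\beta_j^a\ne0$ excludes only one value of $\beta_j^0$.

**Theorem 4.** *Fix a model with $\eta^0=0$, $\Delta\ne0$ and $\beta_j^a\ne0$ for all $j\le p$. Add any number of irrelevant genes to the fitted model, and let $\lambda_1,\lambda_2\to0$. With probability tending to 1, every stationary point of $\overline Q_n$ selects an interaction or an added gene.*

Proof: Since $\Delta\ne0$, the point $\vartheta^a$ does not minimize $Q$. Hence $\partial Q/\partial\eta_{kj}(\vartheta^a)\ne0$ for some $(k,j)$.

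Consider a stationary point that selects neither an interaction nor an added gene. It has $\hat\gamma=0$. Since $\rho$ is $\lambda$-Lipschitz, the gradient of $Q_n$ in $(b,\alpha,\beta_1,\dots,\beta_p)$ is $O(\lambda_1)$ there. At $\vartheta^a$ this gradient is $o_p(1)$. In these finitely many variables, $Q_n$ is strongly convex with modulus bounded away from zero, with probability tending to 1. All such stationary points therefore lie within a common distance $o_p(1)$ of $\vartheta^a$.

The function $\partial Q_n/\partial\eta_{kj}$ has Lipschitz constant $O_p(1)$ in the same variables. Uniformly over these points,
$$\frac{\partial Q_n}{\partial\gamma_{kj}}=\hat\beta_j\frac{\partial Q_n}{\partial\eta_{kj}}=\beta_j^a\frac{\partial Q}{\partial\eta_{kj}}(\vartheta^a)+o_p(1).$$
The limit is nonzero, but stationarity bounds the absolute value of the left side by $2\lambda_2/L\to0$. So the probability that such a point exists tends to zero. $\square$

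The characterization by symmetry also holds for quantiles.

**Theorem 5.** *Suppose $\epsilon$ has a continuous positive density on $\mathbb R$. On the standard grid, CQR has $\Delta=0$ in every independent binary design if and only if $\epsilon$ is symmetric.*

Proof: Subtracting the median from $\epsilon$ changes only the intercepts and main effects. In this proof we therefore take $F(0)=1/2$. The risk is strictly convex and coercive. If $\epsilon$ is symmetric, then $\theta=0$ and the quantiles of $\sigma\epsilon$ solve the normal equations.

For the converse, follow Step 1 of Theorem 1, with $m_b(s)$ now the root $m$ of
$$\sum_lF\{(m+b_l)/s\}=L/2.$$
The same limit of designs shows that $m=m_{b^\circ}$ is linear plus periodic. Here $|m|\le\max_l|b_l^\circ|$, and expanding $F$ at zero gives $m(s)\to-L^{-1}\sum_lb_l^\circ$ as $s\to\infty$. So $m$ is constant, and $m(s_0)=0$ gives $m=0$. Writing $x_l$ for the $\tau_l$-quantile of $S\epsilon$, we obtain
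$$\sum_{\tau_l>1/2}\{1-F(tx_l)\}=\sum_{\tau_l<1/2}F(tx_l)\qquad(t>0).$$
Letting $s_0\to1$ shows that this also holds for $S=1$.

Let $V_\pm$ have the law of $\pm\epsilon$ given $\pm\epsilon>0$. Let $U_+(S)$ and $U_-(S)$ be uniform on the values $|x_l|$ at the upper and lower levels, respectively. The display says $V_+/U_+(S)\overset d=V_-/U_-(S)$. Apply Lemma 1(a) to $S$ and to the constant $1$, and compare largest atoms. The ratio $|x_1|/x_L$ is then a constant $c$ that does not depend on $S$.

Let $s_0\to0$ with $\delta>2/(L+1)$, and put $y=1/\{\delta(L+1)\}$. Together with the case $S=1$, this gives
$$F^{-1}(y)=-cF^{-1}(1-y),\qquad \frac1{L+1}\le y<\frac12.$$
Dividing by $1/2-y$ and letting $y\to1/2$ yields $c=1$. Hence $U_+(1)\overset d=U_-(1)$, and Lemma 1(b) gives $V_+\overset d=V_-$. So $\epsilon$ is symmetric. $\square$

Finally, we remove the defect. Sharing only some slopes across levels is an existing idea; see Jiang, Wang and Bondell (2013) for quantiles. Define *partial CER* as the minimizer of
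$$\sum_lw_lE\mathcal L_{\tau_l}(Y-b_l-Z\alpha_l-X\beta_l-M\eta).\tag{14}$$

**Theorem 6.** *The minimizer of (14) has $\eta=\eta^0$ for every error law and design. Suppose further that $\sigma$ is constant, $F$ is continuous, and $p,q$ are fixed. Then the unpenalized sample versions of CER and partial CER give estimators of $\eta$ that differ by $o_p(n^{-1/2})$.*

Proof: The conditional expectiles minimize the terms of (14) separately, and all of them have interaction coefficient $\eta^0$. The minimizer is unique by strong convexity.

For the second claim we use the expansion of Niemiro (1992). It applies to a convex loss whose gradient is square integrable near the population minimizer and whose risk has a positive definite Hessian there. The estimation error then equals minus the inverse Hessian times the average gradient, up to $o_p(n^{-1/2})$. Both criteria satisfy these assumptions.

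Replace $M$ by its residual $\tilde M$ from the population least squares regression on $(1,Z,X)$. This leaves $\eta$ unchanged in both criteria. When $\sigma$ is constant, the Hessian entries linking $\eta$ to the other parameters vanish. Both estimators of $\eta$ therefore have the influence function
$$\{\bar A\,E(\tilde M^T\tilde M)\}^{-1}\tilde M^T\sum_lw_l\psi_{\tau_l}\{\sigma(\epsilon-e_l)\}.\qquad\square$$

## 4 Examples

The numbers in this section are population values calculated from the equations above.

### 4.1 Setting I: a balanced binary design

Let $X$ and $Z$ be independent Bernoulli$(1/2)$ variables, and let $Y=(1+2X+2Z)\epsilon$. The error equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. We use the standard grid with $L=2$. Substitution in (4) verifies that
$$b^*=\Big(-\frac{14}{11},\frac{16}{11}\Big),\qquad D\theta^*=\frac2{33}(Z+X-ZX).$$

**Table 1.** Exact coefficients in Setting I.

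| Method | E effect | G effect | Interaction |
|---|---|---|---|
| ER with $\tau=1/3$ | $-4/5$ | $-4/5$ | $0$ |
| Least squares | $0$ | $0$ | $0$ |
| ER with $\tau=2/3$ | $1$ | $1$ | $0$ |
| CER | $2/33$ | $2/33$ | $-2/33$ |

The spurious interaction is as large as the fitted main effects. Since those effects are nonzero, a hierarchy constraint does not exclude it.

### 4.2 Setting II: exponential errors

Let $\epsilon+1$ be standard exponential, and use the standard grid with $L=9$. The expectile $e_l$ is the root in $(-1,\infty)$ of $(1-\tau_l)y=(2\tau_l-1)\exp(-1-y)$. Theorem 3 gives $\kappa\approx-0.023$ for CER and $\kappa\approx0.225$ for CQR. Under weak heteroscedasticity, the two methods thus produce spurious interactions of opposite signs, and that of CQR is about ten times larger. Along the designs in Step 3 of Theorem 2, CER has $\Delta/E|R|$ tending to about $-0.26$.

## 5 Summary and discussion

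We have shown that combining correctly specified expectile regressions can create a G-E interaction. We classified the cases in which it cannot, and found its exact worst-case size in binary designs. These results do not conflict with the theory of Lin, Huang and Ma, which assumes identically distributed errors. Their heteroscedastic simulation uses normal errors, for which Theorem 1 shows that CER has the correct target.

Under weak heteroscedasticity the spurious interaction is of second order, and for CER it can be numerically small. It does not shrink with the sample size, so it matters most in large studies and for rare factors that strongly inflate the variance. Partial CER removes it with no first-order loss for the interaction estimates under homoscedasticity.

Theorem 2 covers binary designs, and Theorem 6 covers fixed dimension. We have not determined the sharp bound for general designs, or the cost of level-specific main effects when $p$ grows with $n$.
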